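\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\CC{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Whether the Sender Gains from Sequential Persuasion of a Conservative Bayesian Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Azrieli and Das identify several classes of environments in which a sender gains from releasing information sequentially to a biased receiver. We show that their results cannot be extended to an effective characterization covering all finite environments, even for their leading example of a conservative Bayesian. For every rational bias $\alpha\in(0,1)$ we construct one receiver, with finitely many states and actions, such that no algorithm can tell from the sender's state-dependent payoffs whether sequential persuasion beats one-shot persuasion. Against this receiver the number of periods needed for a gain has no computable upper bound, and the size of a positive gain has no computable positive lower bound. The proof encodes linear differential equations in the receiver's beliefs without restricting the sender's experiments.

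\vspace{4mm}
\noindent Keywords: Bayesian persuasion, conservative updating, sequential persuasion, undecidability.
\end{abstract}

\newpage

\section{Introduction}

In the model of \citet{KG}, a single tool, concavification, tells us in every environment whether the sender benefits from persuasion. \citet{dCZ} extend this tool to receivers who distort Bayesian posteriors, provided that the sender runs one experiment. A biased receiver, however, reacts differently to information that arrives in pieces. \citet{AD} study when this lets the sender do strictly better than with any single experiment. They give conditions for such a gain in four classes of environments: two actions with state-independent sender payoffs, linear preferences, common preferences, and Crawford--Sobel preferences. They also observe that concavification no longer applies and that optimal sequential strategies are hard to find.

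How far can these results be extended? The natural goal is a criterion that covers all finite environments, at least for their leading example. This is the conservative Bayesian, who after each signal puts weight $\alpha$ on their previous belief and weight $1-\alpha$ on its Bayesian update. The rule satisfies every assumption that Azrieli and Das place on the bias, and under it the one-shot problem is a linear program. Moreover, their proofs detect gains without solving for the optimum, which suggests that detecting a gain is the easier task.

We show that there is no effective criterion. Fix a rational $\alpha\in(0,1)$ and any set $H$ of natural numbers that an algorithm can list. Proposition \ref{prop-main} provides finite sets of states and actions, a prior, receiver preferences, and state-dependent sender payoffs $v_e$ that are rational functions of a parameter $e\in\NN$. The one-shot value is zero for every $e$, and
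\begin{center}
the sender gains from sequential persuasion if and only if $e\in H$.
\end{center}
For one such family the sender gains exactly when $e$ is prime. For another, the sender gains exactly when the $e$th Turing machine halts.

It follows that, for a suitable fixed receiver, deciding whether the sender gains is equivalent to the halting problem, and no finite system of polynomial inequalities in the sender's payoffs characterizes the gain (Corollary \ref{cor-undecidable}). There is also a quantitative lower bound. For every computable function $T$, however fast it grows, there is an $e$ at which the sender gains, but only with more than $T(e)$ periods and by less than $1/T(e)$ (Corollary \ref{cor-periods}). In contrast, the question is decidable whenever the number of periods is bounded in advance.

The source of this complexity is the feature emphasized by Azrieli and Das, that the receiver never discards a state. When a signal rules a state out, a Bayesian sets its probability to zero, whatever it was before. A conservative Bayesian multiplies it by $\alpha$, so the new belief contains a scaled copy of the old one. An action chosen at the new belief can therefore depend on the old belief. We use this to design actions that the sender can induce at no cost only by moving beliefs according to prescribed linear differential equations (Proposition \ref{prop-system}). Such equations generate polynomials and sines, which are known to encode Diophantine equations. The main difficulty is that the sender may use any experiment, for any number of periods, and that payoffs depend only on the state and the final action. We must show that no departure from the intended dynamics yields a profit, however small.

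\subsection{Related literature}

Besides \citet{AD}, the closest papers are \citet{Kob} and \citet{YY}. Under regularity conditions, they characterize the updating rules for which timing has no value in any environment, in terms of the divisibility property of \citet{Cripps}. Kobayashi also shows that against a conservative Bayesian two periods beat one in some environment with state-independent sender payoffs. These results classify updating rules. We hold the rule fixed and show that the environments cannot be effectively classified. To our knowledge, no computational lower bound was previously available for this model. Conservative updating is axiomatized by \citet{Epstein}, and \citet{Pan} give efficient algorithms for repeated one-shot persuasion of such a receiver when the bias is unknown.

With a Bayesian receiver, hardness results arise from succinctly described priors \citep{DX} or from a receiver who controls a Markov process \citep{Gan}. \citet{Ni} restrict the available experiments and ask when finitely many steps suffice. In our environments the prior is given explicitly, the state never changes, the receiver acts once, and experiments are unrestricted.

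The number-theoretic part of the argument is not new. We use the theorem of Davis, Putnam, Robinson and Matiyasevich \citep[see][]{Mat}. The use of sines to pass from integers to real numbers is due to \citet{Rich}, and the constant $\pi$ is known to be dispensable \citep{Lac}. Lemma \ref{lem-sines} is a variant of these arguments. Related undecidability results are known for products of matrix exponentials \citep{OPSW} and for partially observed Markov decision processes \citep{MHC}, where the transition matrices are part of the input. Our contribution is to obtain such matrices from one fixed updating rule through payoffs alone.

\section{The model}

\subsection{Environment}

We use the model of \citet{AD}. A sender S and a receiver R share a full-support prior $\mu_0$ on a finite set of states $\Omega$. R chooses an action from a finite set $A$, and payoffs are $u(\omega,a)$ for R and $v(\omega,a)$ for S. An experiment assigns to each state a finitely supported distribution of signals.

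R is a conservative Bayesian with bias $\alpha\in(0,1)$, and we write $\lambda=1-\alpha$. If R holds belief $\nu$ and sees a signal whose Bayesian posterior, computed from $\nu$, is $\mu$, then R's new belief is $\alpha\nu+\lambda\mu$. In particular, R's belief always has full support.

Throughout, $\NN=\{0,1,\ldots\}$. We write $\|\cdot\|$ for the maximum norm and its operator norm, $\|\cdot\|_1$ for the sum of absolute values, and $|\cdot|$ for the Euclidean norm.

\subsection{Sequential persuasion}

A strategy for S is a finite tree. After each history of signals, S either stops or runs another experiment. R updates after every signal, starting from their current belief. When S stops, R takes an action that is optimal at their final belief, breaking ties in favor of S.\footnote{We evaluate ties at S's own posterior. In the environments we construct, ties are resolved by state-by-state dominance, so evaluating them at R's belief gives the same values. Allowing strategies that stop only with probability one does not change $W$, since such strategies can be truncated.} S evaluates strategies using the true probabilities.

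Let $V$ be S's highest payoff from one experiment, and let $W$ be the supremum of S's payoff over all strategies. \emph{S gains from sequential persuasion} if $W>V$.

Since R's belief is affine in the Bayesian posterior, signals of a single experiment that induce the same action can be merged. Thus $V$ is the value of a linear program. It is the maximum of $\sum_{\omega,a}q(\omega,a)v(\omega,a)$ over distributions $q$ on $\Omega\times A$ with first marginal $\mu_0$ such that, for all $a,a'$,
\[
\sum_\omega\Big[\alpha\mu_0(\omega)\sum_{\omega'}q(\omega',a)+\lambda q(\omega,a)\Big]\big[u(\omega,a)-u(\omega,a')\big]\ge 0 .
\]

\subsection{Beliefs and likelihood ratios}

As in models with heterogeneous priors \citep{AC}, it helps to change the measure. Let $\nu_h$ be R's belief at history $h$ and let $\sigma_h$ be the experiment used there. R expects signal $x$ with probability $Q(x|h)=\sum_\omega\nu_h(\omega)\sigma_h(x|\omega)$. We discard signals with $Q(x|h)=0$, which occur in no state. Multiplying these probabilities defines a distribution $Q$ on terminal histories. From now on, $\EE$ denotes expectation under $Q$.

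For the step from $h$ to its successor $h'=(h,x)$, put $L(\omega)=\sigma_h(x|\omega)/Q(x|h)$. Then $0\le L(\omega)\le 1/\nu_h(\omega)$ and
\begin{equation}\label{eq-update}
\nu_{h'}(\omega)=\nu_h(\omega)\big(\alpha+\lambda L(\omega)\big).
\end{equation}
Let $\ell_h(\omega)$ be the product of the factors $L(\omega)$ along the path to $h$. The true probability of $h$ in state $\omega$ is $P_\omega(h)=\ell_h(\omega)Q(h)$.

\begin{lemma}\label{lem-basic}
(i) Under $Q$, both $\nu_h$ and $\ell_h$ are martingales, and $\nu_{h'}\ge\alpha\nu_h$. Conversely, every finitely supported distribution of beliefs $\nu'\ge\alpha\nu_h$ with mean $\nu_h$ is the $Q$-distribution of R's next belief under some experiment.\\
(ii) $\ell_h(\omega)\le(\nu_h(\omega)/\mu_0(\omega))^{1/\lambda}$.\\
(iii) For all $\eta\in(0,1)$ and $Z>0$ there is $c=c(\alpha,\eta,Z)>0$ with the following property. Suppose that along a path from $h$ to $\hat h$ all values of $\nu(\omega)$ and $L(\omega)$ are at least $\eta$, and the squared increments of $\nu(\omega)$ sum to at most $Z$. Then $\ell_{\hat h}(\omega)\ge c\,\ell_h(\omega)$.
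\end{lemma}

Part (i) is essentially Lemma 1 of \citet{AD}. All proofs are in the Appendix.

\section{Undecidability}

A set $H\subseteq\NN$ is \emph{recursively enumerable} if some algorithm lists its elements. The set of indices of halting Turing machines is recursively enumerable, but no algorithm decides membership in it. Our main result follows.

\begin{proposition}\label{prop-main}
Let $\alpha\in(0,1)$ be rational and let $H\subseteq\NN$ be recursively enumerable. There are finite sets $\Omega$ and $A$, a rational full-support prior $\mu_0$, a rational utility function $u$, and sender payoffs $v_e:\Omega\times A\to[-1,1]$, $e\in\NN$, such that:\\
(i) every action is R's unique best response at some belief;\\
(ii) each entry $v_e(\omega,a)$ is a ratio of two fixed integer polynomials in $e$;\\
(iii) $V=0$ for every $e$;\\
(iv) S gains from sequential persuasion if and only if $e\in H$.
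\end{proposition}

In the two corollaries, fix a rational $\alpha\in(0,1)$ and let $(\Omega,A,\mu_0,u)$ and $(v_e)$ be given by Proposition \ref{prop-main} when $H$ is the halting set. A set is \emph{semialgebraic} if it is defined by a finite Boolean combination of polynomial inequalities with real coefficients.

\begin{corollary}\label{cor-undecidable}
The set of rational $v$ for which S gains from sequential persuasion is recursively enumerable, and the halting problem reduces to it. In particular, it is undecidable. The set of $v\in\RR^{\Omega\times A}$ for which S gains is not semialgebraic.
\end{corollary}

\begin{corollary}\label{cor-periods}
For every computable $T:\NN\to\{1,2,\ldots\}$ there is $e$ such that, with payoffs $v_e$, we have $0<W-V<1/T(e)$ and no strategy with at most $T(e)$ periods yields more than $V$.
\end{corollary}

Thus a gain, when there is one, can always be found by trying longer and longer strategies, but no algorithm can tell when to give up.

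\section{Linear systems}\label{sec-system}

Proposition \ref{prop-main} rests on a general way to embed differential equations in a persuasion problem. We begin with an example of the mechanism.

\begin{example}\label{ex-copy}
Let $\Omega=\{1,2,3\}$ and $\alpha=1/2$, and suppose that R's belief $\nu$ is close to uniform. Imagine that S wants to end persuasion with an action that R takes only at beliefs with $\nu'(2)=2\nu'(1)$, and that is very costly to S in state 1. A signal that triggers this action at no cost must be impossible in state 1. Hence $\nu'(1)=\nu(1)/2$, and therefore $\nu'(2)=\nu(1)$. The signal copies one coordinate of the old belief into another coordinate of the new one.

If this signal has a small $Q$-probability $\theta$ and there is one other signal, then the other signal leads to $\nu+\frac{\theta}{1-\theta}(\nu-\nu')$. This is a small step along the linear system $\dot\nu(1)=\nu(1)/2$, $\dot\nu(2)=\nu(2)-\nu(1)$. \hfill\qed
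\end{example}

\begin{definition}
A \textbf{rational linear system} is a smooth map $m:\RR^r\to\RR^d$ such that $m(0)$ is rational and $\partial m/\partial t_k=N_km$ for rational matrices $N_1,\ldots,N_r$. Its \textbf{cone} $\CC$ is the closed convex cone generated by $\{m(t):t\in\RR^r_+\}$.
\end{definition}

\begin{proposition}\label{prop-system}
Let $\alpha\in(0,1)$ be rational and let $m$ be a rational linear system. There are finite $\Omega$ and $A$, a rational full-support $\mu_0$, a rational $u$ under which every action is the unique best response at some belief, and sender payoffs $v_\beta$ that are affine in $\beta\in\RR^d$ with rational coefficients, such that whenever $\|\beta\|_1\le1$ the payoffs lie in $[-1,1]$ and:\\
(a) if $\beta\cdot m(t)>0$ for some $t\in\RR^r_+$, then $W>0$;\\
(b) $W\le\max\{\beta\cdot y:\ y\in\CC,\ \|y\|\le1\}$;\\
(c) if $\beta\cdot m(0)\le0$, then $V=0$.
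\end{proposition}

In particular, when $\|\beta\|_1\le1$ and $\beta\cdot m(0)\le 0$, S gains exactly when $\beta\cdot m(t)>0$ for some $t\in\RR^r_+$. The rest of this section defines the environment.

\subsection{States and codes}

Set
\[
\delta=\alpha\lambda/8,\qquad \rho=1+\max_k\|N_k\|,\qquad M_k=N_k-\rho I .
\]
Let $y^*$ be a positive rational multiple of $m(0)$ with $(1+\|M_k\|)\|y^*\|\le\delta$ for all $k$. The index $k$ ranges over $1,\ldots,r$ and the index $j$ over the integers modulo 3.

Let $\Omega=\{\circ\}\cup\Omega'$. The state $\circ$ only absorbs the remaining probability. The set $\Omega'$ consists of a \emph{reference state} $*$, two \emph{guards} $s^+_{kj},s^-_{kj}$ for each $(k,j)$, and a pair of \emph{registers} $(k,j,i,\pm)$ for each $(k,j)$ and $i=1,\ldots,2d$. Put $\kappa=\lambda/(4|\Omega'|)$. We describe a belief $\nu$ by the vector
\[
b=\big(\nu(\omega)/\kappa\big)_{\omega\in\Omega'} .
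\]
Every $b\in(0,4)^{\Omega'}$ describes a full-support belief with $\nu(\circ)>\alpha$. Hence, for moves between such beliefs, the constraint in Lemma \ref{lem-basic}(i) is just $b'\ge\alpha b$.

A \emph{code} is a tuple $z=(f,\varphi,p,y,w)$. Here $\varphi\in\RR$ and $p,y\in\RR^d$, while $w$ consists of vectors $w_{kj}\in\RR^d$, and $f$ consists of numbers $f_{kj}$ with $\sum_jf_{kj}=0$ for every $k$. We write $f_k=(f_{kj})_j$ and
\[
c_{kj}(z)=(y-p+w_{kj},\ w_{k,j+1})\in\RR^{2d}.
\]
Codes are turned into vectors $b$ by the affine map $B$ given by $B(z)(*)=1$ and
\begin{gather*}
B(z)(s^+_{kj})=1+\lambda f_{kj},\qquad B(z)(s^-_{kj})=1-\tfrac{\lambda}{2}f_{kj},\\
B(z)(k,j,i,\pm)=1-\tfrac{\lambda}{2}f_{kj}+\delta\varphi\pm c_{kj}(z)_i .
\end{gather*}
The prior is $B(\bar z)$, where $\bar z$ has $\varphi=1/2$ and all other components zero. Thus $*$ and each guard have prior probability $\kappa$.

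\subsection{The receiver}

We single out the following classes of \emph{target codes}. Components that are not mentioned are zero.
\begin{itemize}
\item \textbf{Rest:} $y\in\{0,y^*\}$.
\item \textbf{Sale $p$}, one class for each $p\in\{-\delta,\delta\}^d$: the single code with this $p$ and $\varphi=1$.
\item \textbf{Exit $(k,j)$:} $f_{kj}=2$ and $f_{k,j+1}=f_{k,j+2}=-1$, while $y$, $w_{kj}$ and $w_{k,j+2}$ are any vectors of norm at most $\delta$ such that
\begin{equation}\label{eq-exit}
\alpha y=M_k(y+w_{kj}).
\end{equation}
\end{itemize}
Let $\Gamma_{kj}=\{s^-_{kj},s^+_{k,j+1},s^+_{k,j+2}\}$. For a target code $z$ and a guard $s$,
\begin{equation}\label{eq-gap}
B(z)(s)=\alpha\ \text{ if $z$ is in an exit $(k,j)$ with $s\in\Gamma_{kj}$},\qquad B(z)(s)\ge1\ \text{ otherwise}.
\end{equation}

The vector $B(z)$ determines $f$, $\varphi$, $w$ and $y-p$. So the images of the classes under $B$ are disjoint, and they are compact subsets of $(0,4)^{\Omega'}$. The \emph{zone} of a class is the set of $b$ such that
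\begin{equation}\label{eq-zone}
\|b-B(z)\|\le1-b(*)\le\zeta
\end{equation}
for some $z$ in the class. Here $\zeta\in(0,\alpha\delta/2)$ is rational and so small that the zones are disjoint subsets of $(0,4)^{\Omega'}$. Each zone is a finite union of full-dimensional rational polytopes.

Write the hyperplanes through the facets of these polytopes as $\{\nu:\psi_i\cdot\nu=0\}$, with rational $\psi_i\in\RR^\Omega$, $i=1,\ldots,n$. An action is a sign vector $a\in\{-1,1\}^n$ whose \emph{cell}, the set of full-support beliefs with $a_i\psi_i\cdot\nu>0$ for all $i$, is nonempty. Let
\[
u(\omega,a)=\sum_ia_i\psi_i(\omega).
\]
R's maximal expected utility at $\nu$ is $\sum_i|\psi_i\cdot\nu|$. So an action is optimal exactly on the closure of its cell, and uniquely optimal on the cell. An action \emph{belongs to a class} if its cell lies in the zone of that class. All other actions are \emph{stray}. Each zone is the union of the closures of its cells. Therefore some action of a given class is optimal at a belief if and only if the belief lies in the zone of that class.

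\subsection{The sender}

Let $\epsilon\in(0,1)$ be a small rational number, chosen in the proof independently of $\beta$. In the reference state, $v_\beta(*,a)$ is $-1$ if $a$ is stray, $\epsilon\,\beta\cdot p$ if $a$ belongs to sale $p$, and $0$ otherwise. In a guard state $s$, $v_\beta(s,a)$ is $-1$ if $a$ is stray or belongs to an exit $(k,j)$ with $s\in\Gamma_{kj}$, and $0$ otherwise. In all other states S's payoff is $0$.

Sales are thus the only source of profit. Because beliefs are a martingale, selling $p$ on one branch leaves $y=p$ on another, and S must then bring $y$ to rest. The exits make this possible. To avoid the penalty, a signal that triggers exit $(k,j)$ must rule out the guards in $\Gamma_{kj}$, and with them the registers of $(k,j)$. As in Example \ref{ex-copy}, these registers keep a copy of the current $y$, and (\ref{eq-exit}) applies $M_k$ to the copy. The components $f$ and $w$ cancel when the three exits with index $k$ are equally likely, so the step can be repeated indefinitely.

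The remaining ingredients deter deviations. The reference state keeps $P_*$ close to $Q$. The term $\delta\varphi$ makes exits costly while a sale is still possible. The second half of $c_{kj}$ makes exits costly unless $w$ is kept at zero. The key estimate, Lemma \ref{lem-key}, shows that the expected penalty is at least \emph{proportional} to the distance of $y$ from $\CC$. This is what allows a single $\epsilon$ to work against all strategies.

\section{Discussion}

\subsection{The role of the bias}

A Bayesian receiver ($\alpha=0$) never gives S a reason to persuade sequentially. By Proposition \ref{prop-main}, the question is undecidable for every positive rational $\alpha<1$, however small, although the environment depends on $\alpha$. Conservative Bayesianism is interior, satisfies eventual learning, and is weakly Bayes plausible and balanced in the sense of \citet{AD}. No combination of these assumptions can therefore lead to an effective characterization for all finite environments. Some restriction on the environment, such as those they impose, is unavoidable.

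\subsection{What remains open}

Our construction uses state-dependent sender payoffs, and we do not know whether the question is decidable for state-independent ones. The numbers of states and actions are fixed but large, so the result says nothing about small environments. Finally, it concerns the exact comparison of $W$ with $V$, which is the question that Azrieli and Das ask. It does not rule out algorithms that approximate $W$ to a prescribed accuracy.

\appendix

\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{lem-basic}}

\smallskip

(i) We have $\sum_xQ(x|h)L(\omega)=1$, so the first assertions follow from (\ref{eq-update}). For the converse, suppose that belief $\nu^x$ is to have probability $q_x$. Define $L_x\ge0$ by (\ref{eq-update}) and put $\sigma_h(x|\omega)=q_xL_x(\omega)$. The condition on the mean makes this an experiment, and $\sum_\omega\nu_h(\omega)L_x(\omega)=1$ gives $Q(x|h)=q_x$.

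(ii), (iii) Let $\chi(L)=\frac1\lambda\log(\alpha+\lambda L)-\log L$. Concavity of the logarithm gives $L\le(\alpha+\lambda L)^{1/\lambda}$, and multiplying along the path proves (ii). Also $\chi(1)=\chi'(1)=0$ and $\chi''(L)\le L^{-2}$, so $\chi(L)\le(L-1)^2/(2\eta^2)$ for $L\ge\eta$. By (\ref{eq-update}), $L(\omega)-1$ is the increment of $\nu(\omega)$ divided by $\lambda\nu(\omega)$. Summing along the path proves (iii) with $c=\eta^{1/\lambda}\exp(-Z/(2\lambda^2\eta^4))$. \hfill\qed

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-main}}

\smallskip

We use Proposition \ref{prop-system}, which is proved below. The Davis--Putnam--Robinson--Matiyasevich theorem \citep{Mat} states that for every recursively enumerable $H\subseteq\NN$ there is an integer polynomial $P$ such that $e\in H$ if and only if $P(e,n_2,\ldots,n_r)=0$ for some $n_2,\ldots,n_r\in\NN$. In this case we call $n=(1,n_2,\ldots,n_r)$ a \emph{solution} for $e$.

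Let $G_e(t)=t_1^{\deg P}P(e,t_2/t_1,\ldots,t_r/t_1)$, an integer polynomial in $(e,t)$. For a large enough integer $q$, the polynomial $U_e(t)=q(1+e+\sum_kt_k)^q$ satisfies
\[
|G_e(t)-G_e(t')|\le U_e(t)\,|t-t'|\qquad\text{for } e\in\NN,\ t\in\RR^r_+,\ \|t-t'\|\le2 .
\]
Define
\[
F_e(t)=(t_1-3)(4-t_1)-G_e(t)^2-4U_e(t)^2\sum_k\sin^2t_k .
\]

\begin{lemma}\label{lem-sines}
If $n$ is a solution for $e$, then $F_e(\pi n)>0$. If $t\in\RR^r_+$ and $F_e(t)>0$, then there is a solution $n$ for $e$ with $\|n\|\le\|t\|$.
\end{lemma}

\begin{proof}
For a solution $n$ we have $F_e(\pi n)=(\pi-3)(4-\pi)>0$. Conversely, let $F_e(t)>0$. Then $t_1\in(3,4)$. Since $(t_1-3)(4-t_1)\le1/4$, we also have $|G_e(t)|<1/2$ and $U_e(t)(\sum_k\sin^2t_k)^{1/2}<1/4$. Let $\pi n_k$ be a multiple of $\pi$ nearest to $t_k$. Then $n\in\NN^r$, $n_1=1$, and $|t_k-\pi n_k|\le\frac\pi2|\sin t_k|$. Hence
\[
\pi^{\deg P}\,|P(e,n_2,\ldots,n_r)|=|G_e(\pi n)|<\tfrac12+\tfrac\pi8<1,
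\]
so $n$ is a solution. Finally, $\|t\|\ge\pi\|n\|-\pi/2\ge\|n\|$.
\end{proof}

Let $N$ exceed by one the degree in $t$ of all the polynomials appearing in $F_e$. Let $m(t)$ list the monomials in $t$ of degree at most $N$, together with their products with each $\cos2t_k$ and each $\sin2t_k$. Every partial derivative of an entry is an integer combination of entries, so $m$ is a rational linear system.

Using $2\sin^2t_k=1-\cos2t_k$, write $F_e(t)=\tilde\beta(e)\cdot m(t)$. The entries of $\tilde\beta(e)$ are integer polynomials in $e$, and they vanish on the entries of $m$ that involve monomials of degree $N$. Since $F_e(0)\le-12$, the integer vector $\tilde\beta(e)$ is nonzero. So $\beta(e)=\tilde\beta(e)/|\tilde\beta(e)|^2$ satisfies $\|\beta(e)\|_1\le1$ and $\beta(e)\cdot m(0)<0$.

Apply Proposition \ref{prop-system} and set $v_e=v_{\beta(e)}$. Statements (i)--(iii) are immediate. If $e\in H$, then $W>0$ by Lemma \ref{lem-sines} and part (a). If $e\notin H$, then $\beta(e)\cdot y\le0$ on $\CC$ by Lemma \ref{lem-sines}, and $W\le0$ by part (b). \hfill\qed

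\bigskip

\noindent\textbf{Proof of Corollary \ref{cor-undecidable}}

\smallskip

We first show that, given rational data and a number $T$, one can decide whether some strategy with at most $T$ periods yields more than $V$. Fix a history, the beliefs at its successors, and the continuation strategies. By (\ref{eq-update}) this also fixes $\ell$ at the successors. S's payoff is then affine in the $Q$-probabilities of the successors. By Lemma \ref{lem-basic}(i), these are constrained only by non-negativity and $|\Omega|$ linear equations. So it suffices to consider trees in which each history has at most $|\Omega|$ successors.

There are finitely many such trees of depth at most $T$, and finitely many assignments of actions to their leaves. For each, the existence of experiments that make these actions optimal for R and give S more than the rational number $V$ is the solvability of a finite system of polynomial equations and inequalities with rational coefficients. This is decidable \citep{Tarski}.

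Letting $T$ increase shows that the set of rational $v$ with a gain is recursively enumerable. The computable map $e\mapsto v_e$ reduces the halting set $H$ to it. If the set of real $v$ with a gain were semialgebraic, its preimage under the rational map $e\mapsto v_e$ would be a finite union of points and intervals. Then $H$ would be finite or cofinite, and hence decidable. \hfill\qed

\bigskip

\noindent\textbf{Proof of Corollary \ref{cor-periods}}

\smallskip

For $e\in H$ let $n(e)$ be the least norm of a solution. Choose $\bar\beta$ with $\bar\beta\cdot m(t)=(1+\sum_kt_k)^N$. For $t\in\RR^r_+$ we have $\beta(e)\cdot m(t)\le(1+\sum_kt_k)^{N-1}$. By Lemma \ref{lem-sines}, the left-hand side is positive only if $\|t\|\ge n(e)$. Thus $\beta(e)\cdot y\le\bar\beta\cdot y/n(e)$ for every $y=m(t)$, and hence on $\CC$. Proposition \ref{prop-system}(b) gives $W\le\|\bar\beta\|_1/n(e)$.

Let $H'$ be the set of $e$ for which there is a solution of norm at most $\|\bar\beta\|_1T(e)$, or a strategy with at most $T(e)$ periods and a positive payoff. By the previous proof, $H'$ is a decidable subset of $H$. So there is $e\in H\setminus H'$, and it has the required properties. \hfill\qed

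\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-system}}

\smallskip

We use the environment of Section \ref{sec-system}. Let $\dist(y)$ be the distance from $y$ to $\CC$ in the maximum norm. Since $\CC$ is a convex cone, $\dist$ is subadditive and positively homogeneous, and $\dist(y)\le\|y\|$. By uniqueness of solutions of linear differential equations,
\begin{equation}\label{eq-flow}
\exp\Big(\sum_kt'_kN_k\Big)m(t)=m(t+t').
\end{equation}

\begin{lemma}\label{lem-resolvent}
Let $\theta_1,\ldots,\theta_r\ge0$ have sum $\theta$, and let $X=I-\sum_k\theta_kM_k$. Then for all $y$,
\[
\|Xy\|\ge(1+\theta)\|y\|\qquad\text{and}\qquad\dist(Xy)\ge(1+\theta)\dist(y).
\]
\end{lemma}

\begin{proof}
We have $X=(1+\rho\theta)I-\sum_k\theta_kN_k$ and $\|\sum_k\theta_kN_k\|\le(\rho-1)\theta$, which gives the first inequality. It also gives
\[
X^{-1}=\int_0^\infty\exp(-(1+\rho\theta)\tau)\exp\Big(\tau\sum_k\theta_kN_k\Big)d\tau ,
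\]
so $X^{-1}\CC\subseteq\CC$ by (\ref{eq-flow}). For any $\hat y\in\CC$ it follows that $\|Xy-\hat y\|\ge(1+\theta)\|y-X^{-1}\hat y\|\ge(1+\theta)\dist(y)$.
\end{proof}

\noindent\underline{Step 1: A profitable strategy.} Suppose that $\beta\cdot m(t)>0$, where $t\in\RR^r_+$. Take an integer $n>\|t\|$ and consider $rn$ rounds, divided into $r$ consecutive blocks of length $n$. In block $k$ put $\theta=t_k/n$. Set $y^{rn}=y^*$ and, going backward, define for round $i$ in block $k$
\begin{equation}\label{eq-back}
y^{i-1}=(1-\theta)(I-\theta M_k)^{-1}y^i .
\end{equation}
By Lemma \ref{lem-resolvent}, $\|y^i\|\le\|y^*\|$ for all $i$. As $n\to\infty$, $y^0$ tends to $\prod_k\exp(t_k(M_k-I))\,y^*$, which by (\ref{eq-flow}) is a positive multiple of $m(t)$. Fix $n$ with $\beta\cdot y^0>0$.

Let $z^i$ be the code with $y=y^i$ and all other components zero. We describe the strategy by $Q$-distributions of codes, using Lemma \ref{lem-basic}(i) and the fact that $B$ is affine.

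In the first period, S moves to $z^0$ with probability $1/2$. With the remaining probability S moves to a sale and stops, choosing $p\in\{-\delta,\delta\}^d$ at random with conditional mean $y^0$. The mean belief is the prior, because $B$ depends on $y$ and $p$ only through $y-p$. The move is feasible, because old coordinates are at most $1+\delta$, new ones are at least $1-2\delta$, and $1-2\delta\ge\alpha(1+\delta)$.

In round $i$ of block $k$, S moves from $z^{i-1}$ to $z^i$ with probability $1-\theta$. For each $j$, with probability $\theta/3$, S moves to the code of exit $(k,j)$ with
\[
y=M_ky^{i-1},\qquad w_{kj}=-w_{k,j+2}=(\alpha I-M_k)y^{i-1},
\]
and stops. These vectors have norm at most $\delta$ and satisfy (\ref{eq-exit}). The components $f$ and $w$ average to zero over $j$, and the mean of $y$ is $y^{i-1}$ by (\ref{eq-back}). At exit $(k,j)$, the coordinates of the guards in $\Gamma_{kj}$ and of the registers of $(k,j)$ are multiplied by exactly $\alpha$. In all other cases an old coordinate is at most $1+\delta$ and the new one is at least $1-2\delta$. So the move is feasible. After the last round S stops at $z^{rn}$, which is a rest code.

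All final beliefs lie in zones. Stray actions are weakly worse for S than all others in every state, and strictly worse in state $*$, so R never chooses them here. At exit $(k,j)$ we have $L(s)=0$ for $s\in\Gamma_{kj}$, so S's payoff in each guard state is zero. Since $b(*)$ never moves, $P_*=Q$. Thus S earns $\kappa\epsilon\,\beta\cdot y^0/2>0$, which proves (a). Using only the first period, with $y^0=0$, shows that $V\ge0$.

\medskip

\noindent\underline{Step 2: Accounting for an arbitrary strategy.} Fix any strategy and any choice of best responses by R. From here on, constants depend only on $\Omega$, $\mu_0$, $u$, $\alpha$ and $m$. They do not depend on $\epsilon$, $\beta$, the strategy, or R's choices. We write $O(x)$ for a quantity whose norm is at most a constant times $x$.

Attach a target code $z_h$ to each terminal history $h$. If R's action belongs to a class, choose $z_h$ in that class so that $b_h$ and $z_h$ satisfy (\ref{eq-zone}). If the action is stray, let $z_h=0$, which is a rest code. Define
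\[
J_h=\|b_h-B(z_h)\|+\sum_{k,j}\mathbf 1\{z_h\text{ is in exit }(k,j)\}\sum_{s\in\Gamma_{kj}}\ell_h(s).
\]
Extend $z$ and $J$ to all histories by taking conditional expectations under $Q$, so that both are martingales. At every history $z$ is an average of target codes. Using (\ref{eq-gap}) and the martingale property of $b$, we get at every history
\begin{equation}\label{eq-facts}
\|b-B(z)\|\le J,\qquad B(z)(s)\ge\alpha\ \text{ for all guards }s,\qquad \|p\|\le\delta\varphi .
\end{equation}

The next lemma says that the probability of a guard can fall noticeably at little cost only if the guard has been almost ruled out.

\begin{lemma}\label{lem-guard}
For every $\eta\in(0,1)$ there is a constant $C(\eta)$ such that, for every history $h$ and guard $s$ with $b_h(s)\le1-\eta$, we have $\ell_h(s)\le C(\eta)J_h$.
\end{lemma}

\begin{proof}
Follow the process from $h$ under $Q$. Let $\hat h$ be the first history, possibly $h$ itself, that is terminal, or has $b(s)\ge1-\eta/2$, or has $J\ge\alpha\eta/4$. Since $b(s)$ is a martingale with values in $[0,1/\kappa]$, the probability that $b_{\hat h}(s)\ge1-\eta/2$ is at most $(1-\eta)/(1-\eta/2)\le1-\eta/2$. For the same reason, the sum of its squared increments has expectation at most $\kappa^{-2}$. Therefore, with probability at least $\eta/4$, we have $b_{\hat h}(s)<1-\eta/2$ and this sum is at most $4/(\eta\kappa^2)$. As $J$ is a non-negative martingale, it suffices to show that on this event $J_{\hat h}\ge c\,\ell_h(s)$, with $c>0$ depending on $\eta$.

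If $J_{\hat h}\ge\alpha\eta/4$, this holds because $\ell_h(s)\le\kappa^{-1/\lambda}$ by Lemma \ref{lem-basic}(ii). Otherwise $\hat h$ is terminal, and (\ref{eq-facts}) gives $\alpha-\alpha\eta/4<b(s)<1-\eta/2$ along the whole path from $h$ to $\hat h$. Each step $b\to b'$ on this path has
\[
L(s)=\frac{b'(s)-\alpha b(s)}{\lambda b(s)}\ge\frac{\alpha\eta}4 ,
\]
so $\ell_{\hat h}(s)\ge c\,\ell_h(s)$ by Lemma \ref{lem-basic}(iii). Moreover, $B(z_{\hat h})(s)\le b_{\hat h}(s)+J_{\hat h}<1$. By (\ref{eq-gap}), $z_{\hat h}$ is in an exit $(k,j)$ with $s\in\Gamma_{kj}$. Hence $J_{\hat h}\ge\ell_{\hat h}(s)$.
\end{proof}

\noindent\underline{Step 3: Estimates for a single move.} Define
\[
g=\big(b(s)-1\big)_{s\text{ a guard}},\qquad Y_{kj}=\|w_{k,j+1}\|+f_{kj},\qquad Y^+_{kj}=\max\{Y_{kj},0\}.
\]
Unprimed quantities refer to a history $h$ and primed ones to a successor $h'$.

\begin{lemma}\label{lem-move}
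There is a constant $C_0\ge1$ with the following property. Let $h$ satisfy $\|g\|\le1$, let $h'$ be a successor, and let $(k,j)$ be any exit. Put
\[
\xi=J+J'+\sum_{s\in\Gamma_{kj}}L(s),\qquad \bar\xi=\xi+\|f_k\| .
\]
Then
\begin{align}
\|y'-M_ky\|&\le C_0\big(\|w_{kj}\|+\bar\xi\big),\label{eq-m1}\\
\sum_{l,i}Y_{li}^+Y'_{li}&\le-\tfrac12\|w_{kj}\|+C_0\bar\xi,\label{eq-m2}\\
g\cdot g'&\le-3\lambda^2\|f_k\|+C_0\xi+C_0\|g\|\,\bar\xi.\label{eq-m3}
\end{align}
\end{lemma}

\begin{proof}
For $s\in\Gamma_{kj}$ we have $b'(s)-\alpha b(s)=\lambda b(s)L(s)\le2L(s)$. So (\ref{eq-facts}) gives
\begin{equation}\label{eq-tight}
B(z')(s)-\alpha B(z)(s)\le2\xi .
\end{equation}
Take $s=s^+_{ki}$ with $i\ne j$. Since $B(z')(s)\ge\alpha$, we get $-\alpha\lambda f_{ki}\le2\xi$. The entries of $f_k$ sum to zero, so
\begin{equation}\label{eq-flag}
\|f_k\|\le|f_{k,j+1}|+|f_{k,j+2}|\le-f_{kj}+O(\xi).
\end{equation}

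Let $\gamma$ be the $Q$-probability, given $h'$, that the terminal code is not in exit $(k,j)$. By (\ref{eq-gap}), $B(z')(s^-_{kj})\ge\alpha+\lambda\gamma$. Thus (\ref{eq-tight}) with $s=s^-_{kj}$ yields $\gamma=O(\bar\xi)$. Exit $(k,j)$ is a convex set and target codes are bounded, so there is a code $z''$ in exit $(k,j)$ with
\[
z'=z''+O(\bar\xi).
\]

Now apply $b'\ge\alpha b$ to both members of every pair of registers of $(k,j)$. Together with (\ref{eq-facts}) and with (\ref{eq-tight}) for $s^-_{kj}$, this gives
\[
\|c_{kj}(z')-\alpha c_{kj}(z)\|+\alpha\delta\varphi\le2\xi+\delta\varphi'+J+J'=O(\bar\xi).
\]
Both terms on the left are non-negative. Hence $\varphi=O(\bar\xi)$, then $p=O(\bar\xi)$ by (\ref{eq-facts}), and therefore
\begin{equation}\label{eq-read}
y''+w''_{kj}=\alpha(y+w_{kj})+O(\bar\xi),\qquad w_{k,j+1}=O(\bar\xi).
\end{equation}
By (\ref{eq-exit}), $y''=M_k(y+w_{kj})+O(\bar\xi)$, which proves (\ref{eq-m1}).

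The $Y_{li}$ are bounded and are Lipschitz functions of the code. So in (\ref{eq-m2}) we may replace $Y'$ by its value $Y''$ at $z''$, with error $O(\bar\xi)$. For $l\ne k$ we have $Y''_{li}=0$. The term with $(l,i)=(k,j)$ is $O(\bar\xi)$, because $Y_{kj}^+=O(\bar\xi)$ by (\ref{eq-read}). For $i\ne j$ we have $Y''_{ki}\le\delta-1\le-1/2$. Since $Y^+_{k,j-1}\ge\|w_{kj}\|-\|f_k\|$, (\ref{eq-m2}) follows.

Finally, let $G(f)$ be the vector with entries $\lambda f_{li}$ at $s^+_{li}$ and $-\lambda f_{li}/2$ at $s^-_{li}$. Then $g=G(f)+O(\xi)$ and $g'=G(f'')+O(\bar\xi)$. Therefore
\[
g\cdot g'=g\cdot G(f'')+O(\|g\|\bar\xi)=G(f)\cdot G(f'')+O(\xi)+O(\|g\|\bar\xi).
\]
Here $G(f)\cdot G(f'')=\frac54\lambda^2(2f_{kj}-f_{k,j+1}-f_{k,j+2})=\frac{15}4\lambda^2f_{kj}$. Now (\ref{eq-flag}) gives (\ref{eq-m3}).
\end{proof}

\noindent\underline{Step 4: The key estimate.} Denote the initial history by $\emptyset$.

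\begin{lemma}\label{lem-key}
There is a constant $K$ such that $\dist(y_\emptyset)\le KJ_\emptyset$.
\end{lemma}

\begin{proof}
Put $\eta=\min\{\lambda/20,\lambda^2/C_0\}$ and $C_1=(C_0+2C_0^2)/(4\lambda^2)$. Call a history \emph{quiet} if $\|g\|\le\eta$ at that history and at all earlier ones. Let $Z_h$ be the sum of $|g'-g|^2$ over the steps leading to $h$, and define
\[
\Phi=\dist(y)+C_0\sum_{l,i}(Y_{li}^+)^2+C_1|g|^2,\qquad \Psi=\Phi-C_1Z .
\]
The function $\Phi$ is bounded by a constant $\bar\Phi$. We show by backward induction that $\Psi\le KJ$ at every quiet history, for a large constant $K$. This proves the lemma, since $\emptyset$ is quiet and $Z_\emptyset=0$.

Suppose first that $h$ is quiet and terminal. If $z_h$ is in an exit, then (\ref{eq-gap}) gives $J\ge\lambda-\eta\ge\lambda/2$, so $\Psi\le2\bar\Phi J/\lambda$. Otherwise $y\in\CC$, $f=0$, $w=0$ and $\|g\|\le\min\{\eta,J\}$, so $\Psi\le C_1|g|^2\le6rC_1\eta J$.

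Now let $h$ be quiet and not terminal. If $C_1Z>\bar\Phi$, then $\Psi<0$ and we are done. So assume $Z\le\bar\Phi/C_1$. On the path to $h$ every guard has $L(s)\ge(\lambda-2\eta)/(2\lambda)\ge1/4$. By Lemma \ref{lem-basic}(iii), $\ell_h(s)$ is bounded below by a positive constant for every guard $s$.

\emph{Claim. To each successor $h'$ that is not quiet we can assign an exit $(k,j)$ such that $\sum_{s\in\Gamma_{kj}}L(s)=O(J')$.}

Call a guard \emph{low} if $b'(s)\le1-\eta/4$. By Lemma \ref{lem-guard} there is a constant $C_2$ such that $L(s)=\ell'(s)/\ell(s)\le C_2J'$ for every low guard. All guards have $L(s)\le2/\kappa$, so any exit will do if $J'>\min\{\eta/6,\eta/C_2\}$. Assume the opposite inequality, and consider the two guards $s^\pm_{ki}$.
\begin{itemize}
\item If neither is low, then (\ref{eq-facts}) gives $|\lambda f'_{ki}|\le\eta/2+2J'$. So $|f'_{ki}|<1/3$, and both guards satisfy $|b'(s)-1|\le\eta/2+3J'\le\eta$.
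\item If one of them, $s$, is low, then $b'(s)\le(1+\eta)(\alpha+\lambda\eta)\le\alpha+2\eta$. So $\alpha\le B(z')(s)\le\alpha+3\eta$. Thus $f'_{ki}$ is within $6\eta/\lambda<1/3$ of $-1$ if $s=s^+_{ki}$, and of $2$ if $s=s^-_{ki}$.
\end{itemize}
Since $h'$ is not quiet, the second case occurs for some $k$ and $i$. Round the three entries of $f'_k$ to the nearest integers. These integers lie in $\{-1,0,2\}$ and are not all zero. They sum to zero, because the entries do and each rounding error is below $1/3$. So they are $2$ at some position $j$ and $-1$ at the other two. All three guards in $\Gamma_{kj}$ are therefore low, which proves the claim.

In the rest of the proof, probabilities and expectations are conditional on $h$. Let $\mathcal N$ be the event that $h'$ is not quiet and $\mathcal Q$ its complement. Let $\theta$ be the probability of $\mathcal N$, and let $\theta_k$ be the probability that $\mathcal N$ occurs and the assigned exit has first index $k$. We treat the three parts of $\Phi$ in turn.

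Since $y$ is a martingale,
\[
\Big(I-\sum_k\theta_kM_k\Big)y=\EE[y';\mathcal Q]+\EE[y'-M_ky;\mathcal N],
\]
where inside the last expectation $k$ is the index assigned to $h'$. By Lemma \ref{lem-resolvent},
\begin{equation}\label{eq-p1}
(1+\theta)\dist(y)\le\EE[\dist(y');\mathcal Q]+\EE\big[\|y'-M_ky\|;\mathcal N\big].
\end{equation}
Each $Y=Y_{li}$ is a convex function of the code, so $\EE Y'\ge Y$. Integrating the tangent inequality $((Y')^+)^2\ge2Y^+Y'-(Y^+)^2$ over $\mathcal Q$ gives
\begin{equation}\label{eq-p2}
(1+\theta)(Y^+)^2\le\EE\big[((Y')^+)^2;\mathcal Q\big]+2\EE[Y^+Y';\mathcal N].
\end{equation}
Likewise, $\EE g'=g$ and $|g'|^2-|g'-g|^2=2g\cdot g'-|g|^2$ give
\begin{equation}\label{eq-p3}
(1+\theta)|g|^2=\EE\big[|g'|^2-|g'-g|^2;\mathcal Q\big]+2\EE[g\cdot g';\mathcal N].
\end{equation}
Combine (\ref{eq-p1})--(\ref{eq-p3}), using $Z'=Z+|g'-g|^2$ and $Z\ge0$. The result is
\[
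(1+\theta)\Psi\le\EE[\Psi';\mathcal Q]+\EE[\Xi;\mathcal N],
\]
where
\[
\Xi=\|y'-M_ky\|+2C_0\sum_{l,i}Y_{li}^+Y'_{li}+2C_1\,g\cdot g' .
\]
Apply Lemma \ref{lem-move} with the assigned exit. The terms in $\|w_{kj}\|$ cancel. Since $C_0\|g\|\le\lambda^2$,
\[
\Xi\le(C_0+2C_0^2)\big(\xi+\|f_k\|\big)+2C_1\big(-2\lambda^2\|f_k\|+(C_0+1)\xi\big).
\]
The terms in $\|f_k\|$ cancel by the choice of $C_1$. By the claim, $\Xi\le C_3(J+J')$ for a constant $C_3$. For $K\ge C_3$ the induction hypothesis now gives
\[
(1+\theta)\Psi\le K\EE[J';\mathcal Q]+K\EE[J';\mathcal N]+K\theta J=(1+\theta)KJ .\qedhere
\]
\end{proof}

\noindent\underline{Step 5: The sender's payoff.} Let
\[
\Lambda=P_*(\text{stray})+\sum_{k,j}\sum_{s\in\Gamma_{kj}}P_s(\text{exit }(k,j)),
\]
where the events refer to R's action. S's payoff is at most $\kappa\big(\epsilon\,\EE[\ell(*)\,\beta\cdot p]-\Lambda\big)$, with the expectation taken over terminal histories.

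If R's action is not stray, then (\ref{eq-zone}) gives $b(*)\le1$, and Lemma \ref{lem-basic}(ii) gives $\ell(*)\le b(*)$. So $\|b-B(z)\|\le1-\ell(*)$ at these histories. At the others, $\|b-B(z)\|\le1/\kappa$ and $p=0$. Moreover,
\[
P_*(\text{stray})=Q(\text{stray})+\EE[1-\ell(*);\text{ not stray}],
\]
and both terms are non-negative. It follows that
\[
J_\emptyset\le\Lambda/\kappa\qquad\text{and}\qquad\EE[\ell(*)\,\beta\cdot p]\le\beta\cdot p_\emptyset+\Lambda .
\]
At the prior the two registers of each pair are equally likely, so (\ref{eq-facts}) gives $\|c_{kj}(z_\emptyset)\|\le J_\emptyset$ for all $(k,j)$. Hence $\|y_\emptyset-p_\emptyset\|\le2J_\emptyset$, and S's payoff is at most
\begin{equation}\label{eq-final}
\kappa\Big(\epsilon\,\beta\cdot y_\emptyset+\epsilon\big(1+\tfrac2\kappa\big)\Lambda-\Lambda\Big).
\end{equation}

Now fix a positive rational $\epsilon\le(1+(K+2)/\kappa)^{-1}$. Let $\hat y$ be a point of $\CC$ nearest to $y_\emptyset$. Since $0\in\CC$, we have $\|\hat y\|\le2\|y_\emptyset\|\le1$. By Lemma \ref{lem-key}, $\beta\cdot y_\emptyset\le\beta\cdot\hat y+K\Lambda/\kappa$. So (\ref{eq-final}) is at most $\kappa\epsilon\,\beta\cdot\hat y$. The maximum in (b) is non-negative and $\kappa\epsilon<1$, so (b) follows.

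Finally, consider a one-shot strategy. At the prior, the coordinates of each pair of registers sum to $2+\delta$, so after one signal they sum to at least $2\alpha+\alpha\delta$. In the zone of exit $(k,j)$, each pair of registers of $(k,j)$ sums to at most $2\alpha+2\zeta<2\alpha+\alpha\delta$. Thus no exit occurs, and $y_\emptyset$ is a non-negative multiple of $m(0)$. If $\beta\cdot m(0)\le0$, then (\ref{eq-final}) is at most zero. Together with $V\ge0$ from Step 1, this proves (c). \hfill\qed

\begin{thebibliography}{99}

\bibitem[Alonso and C\^amara(2016)]{AC}
R. Alonso and O. C\^amara. Bayesian persuasion with heterogeneous priors. \emph{Journal of Economic Theory}, 165:672--706, 2016.

\bibitem[Azrieli and Das(2025)]{AD}
Y. Azrieli and R. Das. Sequential non-Bayesian persuasion. arXiv:2508.09464, 2025. Revised August 2026.

\bibitem[Cripps(2018)]{Cripps}
M. W. Cripps. Divisible updating. Working paper, 2018.

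\bibitem[de Clippel and Zhang(2022)]{dCZ}
G. de Clippel and X. Zhang. Non-Bayesian persuasion. \emph{Journal of Political Economy}, 130(10):2594--2642, 2022.

\bibitem[Dughmi and Xu(2016)]{DX}
S. Dughmi and H. Xu. Algorithmic Bayesian persuasion. In \emph{Proceedings of STOC}, 2016.

\bibitem[Epstein(2006)]{Epstein}
L. G. Epstein. An axiomatic model of non-Bayesian updating. \emph{Review of Economic Studies}, 73(2):413--436, 2006.

\bibitem[Gan et~al.(2022)]{Gan}
J. Gan, R. Majumdar, G. Radanovic, and A. Singla. Bayesian persuasion in sequential decision-making. In \emph{Proceedings of AAAI}, 2022. arXiv:2106.05137.

\bibitem[Kamenica and Gentzkow(2011)]{KG}
E. Kamenica and M. Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101(6):2590--2615, 2011.

\bibitem[Kobayashi(2025)]{Kob}
M. Kobayashi. Dynamic non-Bayesian persuasion. arXiv:2508.12328, 2025. Revised June 2026.

\bibitem[Laczkovich(2003)]{Lac}
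M. Laczkovich. The removal of $\pi$ from some undecidable problems involving elementary functions. \emph{Proceedings of the American Mathematical Society}, 131(7):2235--2240, 2003.

\bibitem[Madani et~al.(2003)]{MHC}
O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence}, 147:5--34, 2003.

\bibitem[Matiyasevich(1993)]{Mat}
Y. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem[Ni et~al.(2023)]{Ni}
B. Ni, W. Shen, and P. Tang. Sequential persuasion using limited experiments. arXiv:2303.10619, 2023.

\bibitem[Ouaknine et~al.(2016)]{OPSW}
J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell. Solvability of matrix-exponential equations. In \emph{Proceedings of LICS}, 2016. arXiv:1601.05002.

\bibitem[Pan et~al.(2026)]{Pan}
Y. Pan, S. Zhao, M. Tambe, and Y. Chen. Learning to persuade a biased receiver. arXiv:2605.15331, 2026.

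\bibitem[Richardson(1968)]{Rich}
D. Richardson. Some undecidable problems involving elementary functions of a real variable. \emph{Journal of Symbolic Logic}, 33(4):514--520, 1968.

\bibitem[Tarski(1951)]{Tarski}
A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem[Yang and Yang(2026)]{YY}
F. Yang and K. H. Yang. Stochastic optimization and coupling. arXiv:2603.11448, 2026.

\end{thebibliography}

\end{document}
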